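# Memorization in Attention-only Transformers by a Pole Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Dana's memorization theorem states that $\lceil n/d\rceil$ attention modules of dimension $d$ match the best rank-$d$ predictor, up to an error proportional to the probability outside the $n$ most likely sequences. We give a short argument in which the softmax weights become free variables and the attention matrix degenerates to the identity.

As printed, with one head per module and an arbitrary prior, the theorem is false: four sequences give a counterexample. We prove it for every prior, with the stated module count and error bound, when each module has $d$ heads of dimension one. For one-head modules, we prove it under conditions that include full expressivity.

## 1 Introduction

Dana [1] studies what a one-layer Attention-only Transformer (AoT) can memorize. The logits of an AoT have rank at most its embedding dimension $d$, so the natural benchmark is the best linear map of rank $d$. Theorem 1 of [1] says that this benchmark is reached with one module for every $d$ sequences.

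The difficulty is to show that the matrix of attention outputs has full rank. Can one find attention weights for which this is obvious?

One can, if negative weights are allowed. The denominator of a head can then vanish on a few chosen sequences and on no other, so that after rescaling the head sees only those sequences. A substitution of exponentials brings the conclusion back to true softmax weights.

We obtain three results.

- The bound of [1] holds for every distribution when each module has $d$ heads of dimension one. Such a module has as many parameters as one head of dimension $d$.
- The bound holds with one head per module in three cases. In particular, $\lceil N^k/d\rceil$ heads represent every rank-$d$ map on sequences of $k$ tokens from a dictionary of size $N$.
- The unrestricted one-head statement fails for every $d\ge4$, so some correction is unavoidable.

## 2 Related work

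**The original argument.** The rank lemma of [1] expands each softmax denominator in a Taylor series, collects multinomial coefficients, separates exponents by a digit expansion, and solves a linear system. The published version [2, Section 4.1] follows the same plan. It concludes that the outputs of a head lie in no hyperplane. This gives full rank with enough heads, but does not show that each head adds $d$ to the rank. We replace these steps by one limit, which also yields the head count. From [1] we keep the reduction to a rank statement, the generic embeddings, the query-key matrices with one non-zero entry, and the independence of exponentials.

**Memorization with attention.** Mahdavi, Liao and Thrampoulidis [3] also bound the rank and then solve for the output weights. They assign a group of examples to each head by saturating the softmax, and need a context shorter than $d$. Madden, Fox and Thrampoulidis [4] interpolate next-token distributions by a generic rank argument, using an MLP.

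**One unit per group.** Selecting $d$ examples at a time with a hyperplane is Baum's idea [5]; see also [6]. Here the zero set of a denominator plays that role. Our limit is modeled on the classical pole argument for Cauchy matrices, and our substitution is a variant of Kronecker's. Rajaraman, Sundaram and Tesfaye [7] also treat heads as rational functions, and compute parity by partial fractions.

**Parity.** Fewer than $m$ heads cannot compute the parity of $m$ bits [7, 8]. Hsu and Xu [8] credit the two-bit case to Viswanathan. Our counterexample applies this known obstruction to the memorization theorem.

## 3 Attention-only Transformers

Tokens are the integers in $[N]=\{1,\dots,N\}$. A distribution $\pi$ consists of a prior on sequences $t\in[N]^k$ and of next-token laws $\pi(\cdot|t)$. The divergence of a logit map $F:[N]^k\to\mathbb R^N$, written $d_{KL}^{k+1}$ in [1], is

$$d_{KL}(\pi,F)=\mathbb E_{t\sim\pi}\Big[\mathrm{KL}\big(\pi(\cdot|t)\,\|\,\mathrm{softmax}\,F(t)\big)\Big].$$

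We view a matrix $W\in\mathbb R^{N\times N^k}$ as the logit map whose values $W(t)$ are its columns, and write $\sigma_1(W)$ for its largest singular value. We assume $d\le N$, as is necessary for $W$ to have rank $d$. Standard basis vectors are denoted by $\delta_i$.

### 3.1 Formalism

Put $x_j(t)=e(t_j)+pos_j\in\mathbb R^d$. At the last position, an AoT with $H$ heads computes

$$T(t)=W_U\Big(e(t_k)+\sum_{p=1}^H W_{OV}^pA^p(t)\Big),\qquad 
A^p(t)=\sum_{j=1}^k\mathrm{softmax}_j\Big(\frac{x_k(t)^TW_{QK}^p\,x_j(t)}{\sqrt d}\Big)\,x_j(t).$$

A head has *dimension* $h$ if $W_{QK}^p$ and $W_{OV}^p$ factor through $\mathbb R^h$. A *module* consists of $d/h$ such heads, and has $4d^2$ parameters whatever $h$ is. The results of [1] are stated for one head per module and asserted for any number of heads per module.

### 3.2 Universal approximation

For $0<\varepsilon\le1$, let $X$ be a smallest set of sequences whose prior probability exceeds $1-\varepsilon$. For $\varepsilon=0$, let $X$ be the support of the prior. Put $N_\varepsilon=|X|$, and let $\mu$ be the largest number of sequences of $X$ that share a last token.

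**Theorem 1.** *Let $W$ have rank at most $d$, and let $P=\lceil N_\varepsilon/d\rceil$. There is an AoT $T$ with embedding dimension $d$ and $P$ modules, each made of $d$ heads of dimension one, such that $T=W$ on $X$ and*

$$\big|d_{KL}(\pi,W)-d_{KL}(\pi,T)\big|\le\varepsilon\,\sigma_1(W)\,C(d,N,k,N_\varepsilon).$$

*The same holds with $P$ one-head modules in each of the following cases:*

- *(a) $X=[N]^k$;*
- *(b) $k>d$ and $\mu\le P$;*
- *(c) $4\mu\le P$, and $X$ contains at most $P$ constant sequences $(a,\dots,a)$.*

**Remarks.** Taking for $W$ the optimal map $W^*$ gives the inequality of [1]. The constant is written there as $C(d,N,SN_\varepsilon)$, with $S>k$. This form follows by maximizing over the finitely many pairs $(k,N_\varepsilon)$ compatible with a value of $SN_\varepsilon$.

Case (a) is full expressivity with $\lceil N^k/d\rceil$ heads. For $k\ge2$, case (c) covers every prior with $N_\varepsilon\ge 4dN^{k-1}$, because $\mu\le N^{k-1}$.

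## 4 Limits of one-head modules

The second part of Theorem 1 needs a hypothesis.

**Proposition 1.** *Let $k>m\ge2$ and $N\ge d\ge2^m$. There are a distribution $\pi$ with positive conditionals and $N_0=2^m$, and a matrix $W$ of rank $d$, such that $d_{KL}(\pi,W)=0$, while*

$$d_{KL}(\pi,T)\ge2^{-m-3}$$

*for every AoT $T$ with fewer than $m$ heads.*

**Remarks.** For $m=2$ and $\varepsilon=0$, Theorem 1 of [1] promises zero divergence with one head, whereas the divergence is at least $1/32$. The same example contradicts Theorem 1 of [2], which asks only that $Hh+d\ge N_\varepsilon$. Letting $m$ grow shows that no fixed number of heads per module works for all $d$ and all priors.

## 5 Conclusion

Memorization by an attention layer follows from placing one pole at each sequence. The argument gives the module count of [1] for every prior with multi-head modules, and full expressivity with one-head modules. Conditions (a)–(c) are only sufficient: we do not characterize all priors for which one-head modules reach this count. As in [1], the constant $C$ is not estimated.

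## A Proof of universal approximation

Let $k\ge2$. Call a set $G$ of sequences a *batch* if

- its sequences have distinct last tokens, and
- for some positions $j(t)<k$ and some embeddings in $\mathbb R^d$, the vectors $x_k(t)-x_{j(t)}(t)$, $t\in G$, are linearly independent.

Every single sequence is a batch. We show that one head per batch suffices.

**Lemma 1 (One head per batch).** *Let $X$ be the disjoint union of batches $G_1,\dots,G_H$. There are embeddings, rank-one matrices $W_{QK}^p$ and matrices $V^p\in\mathbb R^{G_p\times d}$ such that the matrix $B\in\mathbb R^{X\times X}$ with columns*

$$\phi(t)=\big(V^pA^p(t)\big)_{p\le H},\qquad t\in X,$$

*is invertible.*

*Proof: Lemma 1.*

**Embeddings and values.** Set $pos_k=0$, which is harmless since translating all the $pos_j$ preserves the differences $x_k-x_j$. Let $\alpha_a$ and $\beta_j$ be the first coordinates of $e(a)$ and $pos_j$. Choose the embeddings and real numbers $\tau_1,\dots,\tau_H$ so that

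1. the vectors $x_k(t)-x_{j(t)}(t)$ are independent within each batch;
2. the numbers $\tau_p\alpha_a\alpha_b$ ($a\le b$) and $\tau_p\alpha_b\beta_j$ ($j<k$), taken together, are linearly independent over $\mathbb Q$.

Almost every choice works, since it suffices to avoid the zero sets of countably many non-zero polynomials.

For each $g\in X$, pick $\gamma^g$ in the hyperplane $\{\gamma\in\mathbb R^{k-1}:\sum_j\gamma_j=1\}$ such that

$$\sum_{j<k}\gamma^g_j\,\frac{t_j}{g_j}\ne1\qquad\text{for all }t\ne g\text{ with }t_k=g_k.\tag{1}$$

Each $t$ excludes only a proper affine subspace of the hyperplane, because $\delta_j$ satisfies its inequality when $t_j\ne g_j$. We can therefore take $\gamma^g$ so close to $\delta_{j(g)}$ that the vectors

$$r(g)=x_k(g)-\sum_{j<k}\gamma_j^g\,x_j(g)$$

are still independent within each batch. Choose $V^p$ with $V^pr(g)=\delta_g$ for $g\in G_p$.

**Softmax weights as free variables.** Take $W_{QK}^p=s\tau_p\sqrt d\,\delta_1\delta_1^T$ with $s>0$. If $t$ ends with the token $b$, then

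$$A^p(t)=\frac{1}{Z^p(t)}\sum_{j\le k}u^p_{b,t_j}v^p_{b,j}\,x_j(t),\qquad Z^p(t)=\sum_{j\le k}u^p_{b,t_j}v^p_{b,j},$$

where $v^p_{b,k}=1$ and

$$u^p_{a,b}=u^p_{b,a}=\exp(s\tau_p\alpha_a\alpha_b),\qquad v^p_{b,j}=\exp(s\tau_p\alpha_b\beta_j)\quad(j<k).\tag{2}$$

Regard the quantities in (2) as indeterminates. Then $D=\det B\cdot\prod_{p,t}Z^p(t)$ is a polynomial in them. By property 2, substitution (2) turns distinct monomials into exponentials $\exp(\lambda s)$ with distinct rates $\lambda$. If $D$ is a non-zero polynomial, the largest rate dominates, and $B$ is invertible for large $s$. So it suffices to find real values of $u$ and $v$, of any sign, at which $D\ne0$.

**One pole per sequence.** Set $u^p_{a,b}=ab$, and fix a head $p$ and a token $b$. If no sequence of $G_p$ ends with $b$, set $v^p_{b,j}=0$ for $j<k$. Then $A^p(t)=x_k(t)$ for every $t$ ending with $b$.

Otherwise exactly one $g\in G_p$ ends with $b$, and we set $v^p_{b,j}=-(1-\eta)\,\gamma_j^g\,b/g_j$ for $j<k$. For every $t$ ending with $b$, this gives

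$$A^p(t)=\frac{x_k(t)-(1-\eta)\sum_{j<k}\gamma_j^g\,\frac{t_j}{g_j}\,x_j(t)}{1-(1-\eta)\sum_{j<k}\gamma_j^g\,\frac{t_j}{g_j}}.$$

The denominator equals $\eta$ when $t=g$. When $t\ne g$, it has a non-zero limit as $\eta\to0$, by (1). Hence $\eta A^p(t)$ tends to $r(t)$ if $t\in G_p$, and to $0$ otherwise. In other words,

$$\eta B\longrightarrow I.$$

For small $\eta\neq0$, both $\det B$ and all the denominators are non-zero, so $D\ne0$. □

The next lemma, proved in A.1, is needed only for one-head modules.

**Lemma 2.** *For $k\ge 2$, in each of the cases (a)–(c), $X$ splits into $P$ batches.*

*Proof: Theorem 1.* By the singular value decomposition, $W(t)=W_UE(t)$, where $W_U\in\mathbb R^{N\times d}$ has operator norm $\sigma_1(W)$ and $\|E(t)\|_2\le1$. If $k=1$, taking $e=E$ and $W_{OV}^p=0$ gives $T=W$. Now let $k\ge2$.

For the first statement, apply Lemma 1 to the $N_\varepsilon\le Pd$ singletons of $X$. For the second, apply it to the batches of Lemma 2. Let $R$ be the matrix with columns $E(t)-e(t_k)$, $t\in X$. Cut $RB^{-1}$ into blocks $O^p\in\mathbb R^{d\times G_p}$ and set $W_{OV}^p=O^pV^p$. Head $p$ has dimension $|G_p|$, so in both cases the heads fit into $P$ modules, with unused heads set to zero.

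Define $\phi(t)$ for all $t\in[N]^k$ by the formula of Lemma 1. Then

$$T(t)-W(t)=W_U\big(e(t_k)-E(t)+RB^{-1}\phi(t)\big).$$

This vanishes on $X$, where $B^{-1}\phi(t)=\delta_t$. Elsewhere its norm is at most $\sigma_1(W)K$, with

$$K=\big(1+\max_a\|e(a)\|_2\big)\big(1+\max_t\|B^{-1}\phi(t)\|_1\big).$$

Each coordinate of $\log\mathrm{softmax}$ is $2$-Lipschitz for the sup norm, and the complement of $X$ has probability at most $\varepsilon$. The two divergences therefore differ by at most $2\varepsilon\sigma_1(W)K$.

Finally, fix one outcome of Lemma 1 for each family of disjoint batches, so that $K$ depends only on that family. For given $d,N,k,N_\varepsilon$ there are finitely many families, and we take for $C$ the largest value of $2K$. □

### A.1 Splitting into batches

*Proof: Lemma 2.* Given positions $j(t)<k$, draw an arrow $t_k\to t_{j(t)}$ for each sequence. We use the following criterion:

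> At most $d$ sequences with distinct last tokens form a batch if their arrows contain at most one cycle, loops included.

Each token emits at most one arrow, so every cycle is directed. Take $pos_j=0$ for $j<k$, and let $e(1),\dots,e(N),pos_k$ be a basis of $\mathbb R^{N+1}$. In a linear relation among the vectors $e(t_k)-e(t_{j(t)})+pos_k$, the coefficients form a circulation on the arrows. They are thus constant on the cycle and zero elsewhere, and the $pos_k$ coordinate forces that constant to be zero. A suitable linear map to $\mathbb R^d$ preserves the independence of these vectors, which proves the criterion.

**(a)** Cut the lexicographic list of $[N]^k$ into consecutive blocks of $d$ sequences, the last possibly shorter, and take $j(t)=1$. Since $d\le N$, a block has distinct last tokens and at most two first tokens, $a$ and $a+1$. Two cycles would have to be the loops $a\to a$ and $a+1\to a+1$. This is impossible, because within a block the sequences starting with $a$ have larger last tokens than those starting with $a+1$.

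**(b)** Sort $X$ by last token and deal it cyclically into $P$ groups. Each group has at most $d$ members, with distinct last tokens. Give them distinct positions $j(t)\le d<k$. Their differences are independent when $e=0$, $pos_k=0$ and $pos_1,\dots,pos_d$ is a basis.

**(c)** Singletons settle $d=1$, so let $d\ge2$. Start with $P$ groups, and put the constant sequences, which give loops, in different groups. For every other $t$, choose $j(t)$ with $t_{j(t)}\ne t_k$. We insert these sequences one at a time, keeping sizes at most $d$ and last tokens distinct, and creating no cycle.

Call a group *open* for $t$ if none of its members ends with $t_k$ or $t_{j(t)}$. Since $t$ is not yet placed, fewer than $2\mu$ groups are not open, so more than $2\mu$ are open. If an open group has fewer than $d$ members, put $t$ in it.

Otherwise the open groups hold more than $2\mu(d-1)$ non-constant sequences. Since $|X|\le Pd$, some other group $G$ has fewer than $d$ members. Its arrows touch at most $2(d-1)$ tokens, and these tokens end at most $2\mu(d-1)$ sequences. So some non-constant $t'$ in an open group ends with a token untouched by $G$. Move $t'$ to $G$ and put $t$ in its place. □

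## B Proof of the limits of one-head modules

*Proof: Proposition 1.* Let the prior be uniform on $X=\{1,2\}^m\times\{1\}^{k-m}$. For $t\in X$, put $\chi(t)=(-1)^{t_1+\dots+t_m}$, and let $y(t)$ be $1$ if $\chi(t)=1$ and $2$ otherwise. Define

$$W(t)=\begin{cases}\log(3(N-1))\,\delta_{y(t)}&\text{if }t\in X,\\ \delta_{t_1}&\text{if }3\le t_1\le d,\\ 0&\text{otherwise,}\end{cases}$$

and $\pi(\cdot|t)=\mathrm{softmax}\,W(t)$. Then $W$ has rank $d$ and zero divergence, and $\pi(y(t)|t)=3/4$ on $X$.

We now follow the parity argument of [7]. The last token is constant on $X$, so the numerator and denominator of each head are affine functions of $(t_1,\dots,t_m)\in\{1,2\}^m$. Suppose $T$ has fewer than $m$ heads. Multiplying $T(t)_1-T(t)_2$ by all their denominators, which are positive, gives a polynomial $Q(t)$ of degree less than $m$. Each monomial of $Q$ misses a variable, so

$$\sum_{t\in X}\chi(t)Q(t)=0.$$

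Hence $\chi(t)Q(t)\le0$ for some $t\in X$. On that sequence, $T$ gives $y(t)$ probability at most $1/2$, so by Pinsker's inequality the divergence there is at least $2(1/4)^2=1/8$. The sequence has prior probability $2^{-m}$. □
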